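# Exact growth rates for single-sample empirical stochastic branch-and-bound on rough binary trees

Claude

*Autonomous unpublished manuscript*

This article determines the asymptotic cost of the noise-free, one-sample-per-subregion version of Empirical Stochastic Branch-and-Bound (ESB&B) with which Xu and Nelson illustrated the value of retaining a partition. The main result concerns binary trees of depth $T$ with a rough response surface, a class that contains their fully reversed weights and almost every ranking of the $2^T$ solutions. Up to subexponential factors, the expected number of iterations is $1.8335^T$, the typical number is $1.7730^T$, and the typical partition size is $1.1898^T$. These rounded bases are explicit functions of the constant $4.311\ldots$ that governs the height of a random binary search tree. The matching nested partitions algorithm needs $3^T$ iterations. For power-of-two weights, misplacing a single weight can be exponentially worse for this version of ESB&B than reversing all of them.

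**Keywords:** Stochastic branch-and-bound, nested partitions, running time, Yule process

## 1. Introduction

A partition-based random search must decide what to do with subregions that currently look inferior. The Nested Partitions (NP) method of Shi and Ólafsson (2000) merges them. The stochastic branch-and-bound method of Norkin *et al.* (1998) keeps them apart, as does the Empirical Stochastic Branch-and-Bound (ESB&B) algorithm of Xu and Nelson (2013).

To isolate the effect of this choice, Xu and Nelson applied simplified versions of ESB&B and NP to a Weighted Binary Tree (WBT) problem. These versions evaluate solutions without noise and judge each subregion by one fresh sample per iteration. They tabulated expected iteration counts for depths $T=4$ and $T=5$. Both algorithms slow down as the weights become less well-ordered, and the fully reversed order is the slowest one listed.

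We ask how these counts grow with $T$, and whether the reversed order really is the hardest. The answer for ESB&B involves the root $c=4.31107\ldots$ of $c\ln(2e/c)=1$. Put
$$\beta=\frac1{1+c\ln2}=0.25073\ldots.$$
With reversed weights, and on every surface that is rough in the sense of Section 2.2, the simplified ESB&B takes $2^{(1-\beta/2)T}$ iterations on average, up to a polynomial factor. The simplified NP takes $3^{T+o(T)}$. Moreover, an order with only one misplaced weight costs ESB&B $\Theta(2^T)$ iterations, and further disorder can make it exponentially faster.

The tables of Xu and Nelson are the closest earlier work, and we know of no previous determination of these exponents. Shi and Ólafsson (2000) bound the convergence time of NP, with corrections by Wu (2021). Lin *et al.* (2019) propose another search that stores all of its subregions. Branching processes were used to analyze tree search by Karp and Pearl (1983), Aldous (1992), and Pemantle (2009). In those studies the branching process comes from random costs on the tree; here it is generated by the algorithm on a fixed objective. We borrow the continuous-time embedding of binary search trees (Pittel, 1984; Chauvin *et al.*, 2005) and the known asymptotics of their height (Devroye, 1986; Reed, 2003). The main new step is to show that the search stalls almost immediately after it stops resembling such a tree.

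The model and the theorems appear in Section 2. Section 3 counts the iterations of ESB&B, Section 4 treats its overhead and the comparison with NP, and Section 5 offers conclusions.

## 2. ESB&B on a binary tree

We maximize a function $\mu$ with distinct values on $\mathrm X=\{0,1\}^T$, and write $N=2^T$. The *rank* $r(\mathbf x)$ is the number of solutions better than $\mathbf x$, so the optimum $\mathbf x^*$ has rank zero. A *node* $v$ of depth $d(v)$ is a subregion obtained by fixing the first $d(v)$ variables. To *split* a node is to replace it by its two children. The members of the current partition are called *cells*.

The WBT problem has $\mu(\mathbf x)=\sum_iw_ix_i$. We use the weights
$$\mathbf w^{(k)}=(1,2,\ldots,2^{k-1},\ 2^{T-1},2^{T-2},\ldots,2^k),\qquad1\le k\le T,$$
for which $r(\mathbf x)=\sum_iw_i(1-x_i)$. Thus $\mathbf w^{(1)}$ is decreasing except for one misplaced weight, and $\mathbf w^{(T)}$ is the fully reversed order.

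### 2.1. *The two algorithms*

We restate the algorithms from Section 4.1 of Xu and Nelson (2013). All samples are independent and uniform on their subregions.

**Algorithm ESB&B-WBT**

*Step 0.* Initialization: Let $t=0$ and $\mathcal P_0=\{\mathrm X\}$.

*Step 1.* Contest: Sample one solution from every cell of $\mathcal P_t$. The cell with the best sample *wins* contest $t$.

*Step 2.* Partitioning: Form $\mathcal P_{t+1}$ by splitting the winner, unless it is a singleton. Increase $t$ by one. Stop if $\{\mathbf x^*\}$ is a cell, and otherwise return to Step 1.

Let $\tau$ be the final value of $t$. Let $K=|\mathcal P_\tau|$ be the final partition size and $V=\sum_{t<\tau}|\mathcal P_t|$ the number of evaluations. The *optimal cell* is the cell containing $\mathbf x^*$, and $D_t$ is its depth.

**Algorithm NP-WBT**

*Step 0.* Initialization: Let the current node be $\mathrm X$.

*Step 1.* Contest: Sample one solution from each child of the current node, or from the node itself if it is a singleton. Also sample one from its complement, if that is nonempty.

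*Step 2.* Moving: Go to the root if the complement wins, and otherwise to the winner. Stop at $\{\mathbf x^*\}$, and otherwise return to Step 1.

Let $\tau_{\rm NP}$ be the number of iterations. With weights $(4,8,2,1)$ these conventions give the means 4.5 and 5.2421 in Table 1 of Xu and Nelson. With $(8,16,4,2,1)$ they give 5.5 and 6.2493, where their Table 2 lists 5.4808 and 6.2493.

**Proposition 1.** *For every objective with distinct values, $\mathbf E[\tau]\le2^T-1$. For the weights $\mathbf w^{(1)}$, $\mathbf E[\tau]\ge2^T/28$.*

**Proof.** An optimal cell of depth $d$ samples $\mathbf x^*$, and therefore wins, with probability at least $2^{d-T}$. Hence from any partition whose optimal cell has depth $D$,
$$\mathbf E[\text{number of remaining contests}]\le\sum_{d=D}^{T-1}2^{T-d}=2N2^{-D}-2.\tag1$$
Since $D_1=1$, the first claim follows.

For the second claim, let $T\ge2$. The cell $x_1=0$ wins contest 1 with probability $(1-2^{1-T})/2\ge1/4$. Suppose that contest $t\ge2$ includes the depth-$t$ cell $(0,1,\ldots,1)$ and the unsplit cell $x_1=1$. The former loses only if the latter samples $x_2=\cdots=x_t=1$, which has probability $2^{1-t}$. So with probability at least $\frac14\prod_{i\ge1}(1-2^{-i})>1/14$, the second-best solution becomes a cell while $x_1=1$ is unsplit. The cell $x_1=1$ must then sample $\mathbf x^*$ to win, which takes $N/2$ contests on average. ■

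### 2.2. *Rough response surfaces*

For a set $v$ of solutions, let $F_v(j)$ be the fraction of its members with rank less than $j$. We call $\mu$ *rough to depth $k$* if
$$\Big|F_v(j)-\frac jN\Big|\le\frac j{TN}+\frac{T^32^{d(v)}}N\tag2$$
for every node with $d(v)\le k$ and every integer $0\le j\le N$. We call it *rough* if this holds with $k=T$. In words, each node holds its proportional share of the $j$ best solutions, up to a relative error of $1/T$ and an additive error of $T^3$ solutions.

**Proposition 2.** *The weights $\mathbf w^{(k)}$ are rough to depth $k$. A uniformly random ranking is rough with probability at least $1-4N^2e^{-T^2/3}$.*

**Proof.** Under $\mathbf w^{(k)}$, the ranks in a node of depth $d\le k$ form a residue class modulo $2^d$. Therefore $|F_v(j)-j/N|\le2^d/N$.

Under a random ranking, $|v|F_v(j)$ is hypergeometric with mean $m=j2^{-d(v)}$. It differs from $m$ by $a$ or more with probability at most $2\exp\{-a^2/(2m+2a/3)\}$ (Janson *et al.*, 2000, Theorems 2.1 and 2.10). For $a=m/T+T^3$ this is at most $2e^{-T^2/3}$. There are at most $2N^2$ pairs $(v,j)$ with $j\ge1$. ■

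In the following results, $T^{O(1)}$ denotes a factor between $T^{-C}$ and $T^C$ for a constant $C$.

**Theorem 1.** *For each $T$, let $\mu$ be a rough objective with distinct values. As $T\to\infty$, ESB&B-WBT and NP-WBT satisfy the following.*

(a) $\mathbf E[\tau]=N^{1-\beta/2}\,T^{O(1)}$.

(b) *The variable $\big(\log_2\tau-T+\beta\ln N\big)/\sqrt{\beta\ln N}$ converges in distribution to a standard normal.*

(c) *In probability, $\log_NK\to\beta$ and $\log_NV\to1+\beta(1-\ln2)$.*

(d) $\mathbf E[\tau_{\rm NP}]=3^Te^{O(\ln^2T)}$, *and $\log_N\tau_{\rm NP}\to\log_23$ in probability.*

By Propositions 1 and 2, part (a) also gives the average of $\mathbf E[\tau]$ over all $N!$ rankings.

**Theorem 2.** *Fix $0<\alpha<1$, and use the weights $\mathbf w^{(k)}$ with $k=\lceil\alpha T\rceil$. As $T\to\infty$, ESB&B-WBT and NP-WBT satisfy*
$$\mathbf E[\tau]=2^T\exp\Big\{-\frac{\min(\alpha,1-\beta)}{2c}\,T\Big\}\,T^{O(1)},\qquad \mathbf E[\tau_{\rm NP}]=(2^T+3^k)\,T^{O(1)}.$$

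The idea behind Theorem 1 is as follows. At first all cells are almost equally likely to win. On a suitable time scale $s$, the partition has about $e^s$ cells and height $cs$, and the depth of the optimal cell is Poisson with mean $s$. This phase ends when the smallest cell has about as many solutions as there are cells, that is, at $s=\beta\ln N$. Small cells containing good solutions then take over. The optimal cell, left at depth $D$, must wait about $N2^{-D}$ contests to sample an exceptional solution.

## 3. Estimating the number of iterations

We treat the two theorems together, taking $k=T$ in Theorem 1. Throughout, $T$ is sufficiently large. Constants may depend on $\alpha$ but not otherwise on $\mu$. "With high probability" means with probability tending to one. Define
$$h=\min\{(1-\beta)T,k\},\qquad s_*=h/c,\qquad s_0=s_*-4\ln T,\qquad j_m=4T^32^m.$$
Then $s_*=\Theta(T)$, $s_*\le T/5$, and $e^{s_*}2^h\le N$. If $h=(1-\beta)T$, then $s_*=\beta\ln N$ and $e^{s_*}2^h=N$. Inequality (2) implies
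$$\frac j{2N}\le F_v(j)\le\frac{2j}N\qquad\text{when }d(v)\le k\text{ and }j_{d(v)}\le j\le N.\tag3$$

### 3.1. *The fair phase*

**Lemma 1.** *Suppose that each of $n$ disjoint sets $v$ satisfies $|F_v(j)-j/N|\le j/(TN)+1/(nT)$ for all integers $0\le j\le N$. In a contest among these sets, each wins with probability between $(1-6/T)/n$ and $(1+6/T)/n$.*

**Proof.** We may assume $n\ge2$. Put $\eta=1/(nT)$ and $\lambda=(T+1)/(T-1)$. Any two of the sets satisfy $F_v\le\lambda F_u+3\eta$. Generate the sampled ranks $Z_u$ from independent uniform variables $U_u$, so that $F_u(Z_u)\le U_u<F_u(Z_u+1)$. Then
$$Z_v<Z_u\quad\Longrightarrow\quad U_v<F_v(Z_u)\le\lambda U_u+3\eta.$$
Let $U=\min_{u\ne v}U_u$, which has mean $1/n$. The set $v$ wins only if $U_v<\lambda U+3\eta$, and it wins whenever $U_v\le(U-3\eta)/\lambda$. Its winning probability therefore lies between $(1/n-3\eta)/\lambda$ and $\lambda/n+3\eta$, which gives the claim. ■

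Call a partition with $n$ cells and maximum depth $H$ *fair* if $H\le k$ and $n2^H\le N/T^4$. A fair partition has no singletons, and Lemma 1 applies to its cells.

We compare the algorithm with the *Yule process*. Extend the tree to infinite depth, and give its nodes independent exponential lifetimes $\xi_v$ with mean one. The root is born at time zero, and every node splits at the end of its lifetime. Let $\mathcal Y(s)$ be the set of nodes alive at time $s$, with size $n(s)$ and maximum depth $H(s)$. Let $D(s)$ be the depth of the living node on a fixed infinite path through $\mathbf x^*$. Then $D(\cdot)$ is a unit-rate Poisson process, so $\mathbf E[2^{-D(s)}]=e^{-s/2}$. We use three known facts.

**(Y1)** The size $n(s)$ is geometric on $\{1,2,\ldots\}$ with mean $e^s$.

**(Y2)** The expected number of nodes in $\mathcal Y(s)$ with depth at least $a$ is at most $\exp\{(c-1)(s-a/c)\}$. This follows from $\mathbf E[\sum_{v\in\mathcal Y(s)}z^{d(v)}]=e^{(2z-1)s}$ with $z=c/2$ (Roberts, 2010, Lemma 6).

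**(Y3)** $\Pr\{H(s)\ge cs-2\ln s\}\to1$ as $s\to\infty$. Indeed, $(cs-H(s))/\ln s$ converges in probability to $3/(2\ln(c/2))=1.953\ldots$ (Hu and Shi, 2009; see Roberts, 2010, Theorem 7).

Write $\mathcal P\preceq\mathcal P'$ if every node that has been split in $\mathcal P$ has been split in $\mathcal P'$. Let $\rho$ be the first time at which $\mathcal Y(s)$ is not fair.

**Lemma 2.** *For $0\le s\le s_*$,*
$$\Pr\{\rho\le s\}\le T^7e^{-3(s_*-s)}.$$
*Moreover, the algorithm can be coupled with the Yule process so that, at a random iteration $\nu<\tau$, we have $|\mathcal P_\nu|=\nu+1$ and*
$$\mathcal Y\big((\min\{\rho,s_0\}-3)^+\big)\preceq\mathcal P_\nu\preceq\mathcal Y(s_0+3).\tag4$$
*From $\mathcal P_\nu$ onward the algorithm uses fresh samples, independent of the lifetimes.*

**Proof.** By (Y1), $\Pr\{n(s)>T^2e^s\}\le e^{1-T^2}$. If $n(s)\le T^2e^s$ and $\mathcal Y(s)$ is not fair, then $H(s)\ge h-6\log_2T$. By (Y2), this has probability at most $T^{6.7}e^{-(c-1)(s_*-s)}$. The first claim follows.

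For the coupling, give each cell $v$ the rate $np_v$, where $n$ is the current number of cells and $p_v$ is the current winning probability of $v$. Split $v$ when the integral of its rate since its creation reaches $\xi_v$. By the memoryless property, the successive splits have the law prescribed by the algorithm.

Stop this construction at $\sigma$, the earlier of $s_0$ and the first time the partition is not fair. Let $\nu$ be the number of splits made. By the strong Markov property we may continue with fresh samples. No singleton has yet been created, so $\nu<\tau$.

Before $\sigma$, all rates lie in $[1-\epsilon,1+\epsilon]$, where $\epsilon=6/T$. Adding lifetimes along each path gives
$$\mathcal Y((1-\epsilon)\sigma)\preceq\mathcal P_\nu\preceq\mathcal Y((1+\epsilon)\sigma).$$
A refinement of a partition that is not fair cannot be fair. Hence $(1+\epsilon)\sigma\ge\min\{\rho,s_0\}$. Since $\sigma\le s_0$ and $2\epsilon s_0<3$, we obtain (4). ■

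In particular, $\Pr\{\rho\le s_0\}\le T^{-5}$. Notice also that $2^{-D(s)}$ is increasing in the lifetimes, whereas the indicator of $\{\rho\le s'\}$ is decreasing. Increasing and decreasing functions of independent variables have nonpositive covariance (Harris, 1960), so
$$\mathbf E\big[2^{-D(s)};\ \rho\le s'\big]\le e^{-s/2}\Pr\{\rho\le s'\}.\tag5$$

### 3.2. *The partition at the end of the fair phase*

Let $g$ be an even integer with $10\log_2T\le g\le3T^{2/3}$, and put $M=\lfloor h\rfloor-20g$. Then $j_M\le2^{h-2}\le N/4$. Call a partition *primed* if it has the following properties.

**(P1)** For each $1\le m\le M$, some solution $\mathbf y_m$ of rank less than $j_m$ lies in a cell of depth at least $m+g$.

**(P2)** There is a family $\mathcal A_0$ of at least $e^{s_*}/T^7$ disjoint nodes, each of depth at most $4s_*$ and each a union of cells.

Property (P1) says that, at each of these levels of quality, a good solution already lies in an unusually small cell.

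**Lemma 3.** *Let $v_0$ be the child of the root that does not contain $\mathbf x^*$. There is an event $\mathcal E$, determined by the lifetimes in the subtree of $v_0$, such that $\Pr\{\mathcal E\}\to1$ and $\mathcal P_\nu$ is primed on*
$$\Omega=\mathcal E\cap\{\xi_{\mathrm X}\le\ln T\}\cap\{\rho>s_0\}.$$
*In particular, $\Pr\{\Omega\}\to1$.*

**Proof.** Consider the Yule process in the subtree of $v_0$, measuring time from the birth of $v_0$ and depth from the original root. Put $s_1=s_0-3-\ln T$. If $\xi_{\mathrm X}\le\ln T$ and $\rho>s_0$, then (4) shows that every node of this subtree born by time $s_1$ is a union of cells of $\mathcal P_\nu$.

We first obtain (P1). The choice of $g$ gives $c(s_1-4g)-2\ln T\ge M$. By (Y3), with high probability a node of depth $M$ is born by time $s_1-4g$. For $1\le m\le M$, let $v_m$ be the first node of depth $m$ to be born in the subtree, and let $\mathbf y_m$ be its best solution. By (3), $r(\mathbf y_m)<j_m$.

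The identity of $v_m$ depends only on lifetimes at depths less than $m$. The time from its birth to the birth of the depth-$(m+g)$ node containing $\mathbf y_m$ is therefore a sum of $g$ independent unit exponentials. This sum exceeds $4g$ with probability at most $(2e^{-2})^g\le2^{-g}$. A union bound shows that, with high probability, all of these nodes are born by time $s_1$.

For (P2), fact (Y1) shows that with high probability at least $e^{s_1}/T\ge2e^{s_*}/T^7$ nodes are alive at time $s_1$. By (Y2), the expected number of them with depth above $4s_*$ is $O(e^{s_*/4})$, because $(c-1)(1-4/c)<1/4$. Markov's inequality shows that, with high probability, enough nodes remain to form $\mathcal A_0$. Let $\mathcal E$ be the intersection of these events. ■

### 3.3. *The optimal cell stalls*

In this subsection we condition on a primed $\mathcal P_\nu$, and sums over $t$ run over $\nu\le t<\tau$. We repeatedly use two observations. The expected number of occurrences of an event is the expected sum of its conditional probabilities over the contests. Also, a node that is not a singleton wins at most once.

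Let
$$G_t(j)=\prod_{v\in\mathcal P_t}(1-F_v(j))$$
be the conditional probability that the winning rank in contest $t$ is at least $j$. For a cell $v$ with $F_v(j_{m+1})\le1/2$, independence of the samples gives
$$\Pr\{v\text{ wins with a rank in }[j_m,j_{m+1})\mid\mathcal P_t\}\le2F_v(j_{m+1})\,G_t(j_m).\tag6$$

**Lemma 4.** *For $1\le m\le M$, $\ \mathbf E\big[\sum_tG_t(j_m)\big]\le2N2^{-m-g}$.*

**Proof.** Let $u$ be the cell containing $\mathbf y_m$. If $u$ is a singleton, then $G_t(j_m)=0$. Otherwise $u$ wins whenever it samples $\mathbf y_m$ and all other samples have rank at least $j_m$. This has probability at least $G_t(j_m)/|u|$.

Since $u$ wins at most once, the contests in which it is a cell contribute at most $|u|$ to the expectation. Sum this bound over the nodes of depth at least $m+g$ that contain $\mathbf y_m$. ■

Call a win by the optimal cell *ordinary* if that cell has depth $d\le M$ and its sample has rank at least $j_d$.

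**Lemma 5.** *The expected number of ordinary wins from iteration $\nu$ onward is at most $C_0g$, for a constant $C_0$.*

**Proof.** We count separately the wins with rank below $j_M$ and the remaining ones.

An ordinary win with rank below $j_M$ has its rank in $[j_m,j_{m+1})$ for some $1\le d\le m<M$. By (3), (6), and Lemma 4, the expected number of these wins is at most
$$\sum_{m=1}^{M-1}\frac{4j_{m+1}}N\cdot2N2^{-m-g}\le64T^42^{-g}\le1.$$

Let $q_t$ be the conditional probability of an ordinary win with rank at least $j_M$. We compare it with the winning probabilities $p_u$ of other cells. Suppose that the optimal cell $C$ has depth at most $M$, since otherwise $q_t=0$. Let $u\ne C$ be a cell. Suppose that, for some $a>0$ and some integer $L\in[j_M,N/4]$,
$$F_u(4L)=1,\qquad F_u(j)\ge aj/N\quad\text{for }j_M\le j\le L.$$

Let $W$ be the smallest rank sampled outside $u$ and $C$, with $W=N$ if there are no other cells. Put $W'=\min\{W,L\}$. For $C$ to win with rank at least $j_M$, we need $W\ge j_M$ and $Z_C<\min\{W,4L\}\le4W'$. On the other hand, $u$ wins if $Z_u<W'\le Z_C$. Using (3),
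$$q_t\le\mathbf E\Big[\frac{8W'}N;\ W\ge j_M\Big],\qquad p_u\ge\mathbf E\Big[\frac{aW'}{2N};\ W\ge j_M\Big].$$
Therefore
$$q_t\le16p_u/a.\tag7$$
Taking $a=1/2$ and $L=N/4$ gives $q_t\le32p_u$ for every cell $u$ of depth at most $M$. This last inequality also holds trivially for $u=C$. There are now two cases.

*Case 1: $h=(1-\beta)T$.* Starting from the family $\mathcal A_0$ in (P2), divide the contests into stages, some of which may be empty. Stage $i$ lasts while more than half of the members of $\mathcal A_i$ are cells. When it ends, form $\mathcal A_{i+1}$ by replacing each member that has been split by its two children. Thus $|\mathcal A_{i+1}|\ge\frac32|\mathcal A_i|$. We use $I=42g$ stages. All nodes involved have depth at most $4s_*+42g\le M$, because $c>4$.

During stage $i$, summing $q_t\le32p_u$ over the unsplit members gives
$$q_t\le\frac{64}{|\mathcal A_i|}\Pr\{\text{a member of }\mathcal A_i\text{ wins contest }t\mid\text{past}\}.$$
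Members of $\mathcal A_i$ win at most $|\mathcal A_i|$ times in all. Hence each stage contributes at most 64 to $\mathbf E[\sum_tq_t]$.

If a node $v$ is a union of cells, the product of $1-F_u(j)$ over those cells is at most $1-F_v(j)$. Also,
$$|\mathcal A_I|\ge\frac{2^{21g}e^{s_*}}{T^7},\qquad\frac{j_M}{2N}\ge T^32^{-20g}e^{-s_*}.$$
After the last stage we therefore have
$$q_t\le G_t(j_M)\le\exp\{-|\mathcal A_I|\,j_M/(2N)\}\le e^{-T^6}.$$
By (1), these later contests contribute at most $2Ne^{-T^6}$. Thus $\mathbf E[\sum_tq_t]=O(g)$.

*Case 2: $h=k<(1-\beta)T$.* This case occurs only for the weights $\mathbf w^{(k)}$. Follow the cell $u$ containing $\mathbf y_M$. Its depth exceeds $M$, so $u\ne C$ whenever $q_t>0$.

If $u$ has depth $d\le k$, its ranks form a residue class modulo $2^d$. For $j_M\le j\le N$, at least $\max\{1,\lfloor j2^{-d}\rfloor\}\ge j2^{-d-1}$ of them are below $j$. Thus $F_u(j)\ge j/(2N)$, and (7) gives $q_t\le32p_u$.

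Suppose instead that $u$ has depth $k+i$ with $i\ge1$. Since $r(\mathbf y_M)<2^k$, the ranks in $u$ are exactly those below $N2^{-i}$ that are congruent to $r(\mathbf y_M)$ modulo $2^k$. The same count shows that (7) applies with $a=2^{i-1}$ and $L=N2^{-i-2}\ge j_M$. Hence $q_t\le32\cdot2^{-i}p_u$.

Once $u$ is a singleton, $q_t=0$. Summing over the nodes containing $\mathbf y_M$ gives $\mathbf E[\sum_tq_t]\le32(k-M)+32=O(g)$. ■

Let $\ell$ be a positive integer with $D_\nu+\ell\le M$. While the optimal cell has depth at most $D_\nu+\ell$, inequality (3) bounds its chance of a win that is not ordinary by $8T^32^{D_\nu+\ell}/N$ per contest. Without such a win, it needs at least $\ell$ ordinary wins before the algorithm can stop. Lemma 5, Markov's inequality, and a union bound give
$$\Pr\Big\{\tau-\nu\le\frac{N2^{-D_\nu-\ell}}{T^4}\ \Big|\ \mathcal P_\nu\Big\}\le\frac{C_0g}\ell+\frac8T.\tag8$$

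### 3.4. *The mean and the limit law*

**Proof of Theorem 1(a) and the first formula of Theorem 2.** Both assert that $\mathbf E[\tau]=Ne^{-s_*/2}T^{O(1)}$.

For the upper bound, (1) and (4) give
$$\mathbf E[\tau]\le e^{s_0+3}+2N\,\mathbf E[2^{-D_\nu}].$$
Separate the event $\rho>s_0$ from the events $s_0-i-1<\rho\le s_0-i$, for integers $0\le i\le s_0$. By Lemma 2 and (5),
$$\mathbf E[2^{-D_\nu}]\le e^{-(s_0-3)/2}+\sum_{i\ge0}e^{-(s_0-i-4)/2}\,T^{-5}e^{-3i}=O(T^2e^{-s_*/2}).$$
The term $e^{s_0+3}$ is negligible because $e^{s_*}\le N^\beta$. This proves the upper bound.

For the lower bound, take $g=2\lceil5\log_2T\rceil$ and $\ell=\lceil4C_0g\rceil$. Put $s'=s_0+3$ and $D'=D(s')$, so that $D_\nu\le D'$. On $\Omega\cap\{D'\le2s_*\}$ the partition is primed and $D_\nu+\ell\le M$. Inequality (8) then gives
$$\mathbf E[\tau]\ge\frac{N2^{-\ell}}{2T^4}\,\mathbf E\big[2^{-D'};\ \Omega,\ D'\le2s_*\big].$$
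The event $\mathcal E$ is independent of the lifetimes on the path through $\mathbf x^*$. Conditioning on the lifetime of the root,
$$\mathbf E\big[2^{-D'};\ \mathcal E,\ \xi_{\mathrm X}\le\ln T\big]=\Pr\{\mathcal E\}\int_0^{\ln T}e^{-u}\,\tfrac12e^{-(s'-u)/2}\,du=(1-o(1))e^{-s'/2}.$$
Excluding $\{\rho\le s_0\}$ removes at most $T^{-5}e^{-s'/2}$, by (5). Excluding $\{D'>2s_*\}$ removes at most $2^{-2s_*}=o(e^{-s'/2})$. Since $\ell=O(\ln T)$, the lower bound follows. ■

**Proof of Theorem 1(b).** Keep the same $g$ and take $\ell=\lceil\ln^2T\rceil$. With high probability, $\Omega$ occurs and $D_\nu\le2s_*$. By (4) and Markov's inequality, we also have $|\mathcal P_\nu|\le e^{s_*}$ with high probability. On these events $\nu\le N2^{-D_\nu}$.

Inequality (8), together with Markov's inequality applied to (1), shows that with high probability
$$N2^{-D_\nu-\ell}/T^4<\tau-\nu\le TN2^{-D_\nu}.\tag9$$
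Thus $\log_2\tau=T-D_\nu+O(\ln^2T)$ with high probability. On $\Omega$, the depth $D_\nu$ lies between $D(s_0-3)$ and $D(s_0+3)$. Both are Poisson variables with mean $\beta\ln N+O(\ln T)$. The central limit theorem completes the proof. ■

## 4. Evaluation

Iteration counts favor ESB&B-WBT, because each of its iterations samples every cell. We first account for this overhead, then analyze NP-WBT, and finally compare the two as the disorder varies.

### 4.1. *The overhead of retaining the partition*

**Proof of Theorem 1(c).** Take $\gamma=\lceil T^{2/3}\rceil$ and $g=2\gamma$. With high probability $\mathcal P_\nu$ is primed and has at most $N^\beta$ cells. Condition on such a partition. Property (P2) gives $K\ge N^\beta/T^7$. For the upper bound, fix $\delta>0$ and put $B=N^{\beta+\delta}$.

From iteration $\nu$ onward, call the split of a depth-$d$ cell *free* if the winning rank is below $j_{d-\gamma}$, and *paid* otherwise. We bound the paid splits made while there are at most $B$ cells, according to the winning rank $z$.

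* If $z<j_1$, a paid split has $d\le\gamma$. There are fewer than $2^{\gamma+1}$ such nodes.
* If $z\ge j_M$, Lemma 4 bounds the expected number by $2N2^{-M-g}=N^{\beta+o(1)}$.
* If $j_m\le z<j_{m+1}$ with $1\le m<M$, a paid split has $d\le m+\gamma$. For such a cell, (2) gives $F_v(j_{m+1})\le2T^32^{m+\gamma}/N\le1/2$. By (6) and Lemma 4, the expected number over all $m$ is at most $8T^4B2^{-\gamma}$.

Next we bound the free splits. Call a node $v$ *rich* if it contains a solution of rank below $j_{d(v)-\gamma}$. Only rich nodes can be split for free.

A node $u$ of depth $d$ contains at most $8T^3$ solutions of rank below $j_d$. This follows from (3) if $j_d\le N$, and from $|u|<4T^3$ otherwise. Every rich descendant of $u$ within $\gamma$ levels contains one of these solutions. So $u$ has at most $8T^3$ rich descendants on each of those levels. Iterating, the number of nodes reachable from $u$ along downward paths of rich nodes is at most
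$$Q=(T+1)(8T^3)^{\lceil T/\gamma\rceil}=\exp\{O(T^{1/3}\ln T)\}.$$

Every node split for free lies on such a path, starting either at a cell of $\mathcal P_\nu$ or at a child created by a paid split. When $a$ paid splits have been made, there are therefore at most
$$|\mathcal P_\nu|+a+Q(|\mathcal P_\nu|+2a)\le3Q(N^\beta+a)$$
cells. To exceed $B$ cells, the algorithm must first make at least $B/(4Q)$ paid splits. Markov's inequality gives
$$\Pr\{K>B\mid\mathcal P_\nu\}\le\frac{4Q}B\Big(2^{\gamma+1}+N^{\beta+o(1)}+8T^4B2^{-\gamma}\Big)\longrightarrow0.$$
Hence $\log_NK\to\beta$ in probability.

Finally, $(\tau-\nu)|\mathcal P_\nu|\le V\le\tau K$. By (9) and the proof of part (b), both $\log_N\tau$ and $\log_N(\tau-\nu)$ tend to $1-\beta\ln2$ in probability. The claim for $V$ follows. ■

### 4.2. *The cost of NP*

**Proof of Theorem 1(d) and the second formula of Theorem 2.** NP-WBT makes independent excursions from the root until one reaches $\mathbf x^*$. Let $\pi(\mathbf y)$ be the probability that an excursion reaches the singleton $\{\mathbf y\}$. The mean stay at $\mathbf y\ne\mathbf x^*$ is $(N-1)/r(\mathbf y)$. Wald's identity gives
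$$\mathbf E[\tau_{\rm NP}]=\frac1{\pi(\mathbf x^*)}\Big(\theta+\sum_{\mathbf y\ne\mathbf x^*}\pi(\mathbf y)\frac{N-1}{r(\mathbf y)}\Big),\tag{10}$$
where $\theta\in[1,T]$ is the mean number of iterations per excursion spent at nodes that are not singletons.

Put $b=\min\{k,\,T-\lceil5\log_2T\rceil\}$. At a node of depth less than $b$, each competing region is a disjoint union of nodes of depth at most $b$. Averaging (2) over these nodes shows that Lemma 1 applies. There are two competitors at the root and three thereafter. Hence an excursion reaches any given node of depth $b$ with probability $\Theta(3^{-b})$.

In Theorem 1 we have $T-b=O(\ln T)$. Every $\pi(\mathbf y)$ is $O(3^{-b})$, so the sum in (10) is $O(3^{-b}NT)=o(1)$. Each of the last $T-b$ moves toward $\mathbf x^*$ succeeds if $\mathbf x^*$ itself is sampled. Thus $\pi(\mathbf x^*)$ is at least a constant times $3^{-b}2^{-(T-b)^2}$, and (10) gives $\mathbf E[\tau_{\rm NP}]=3^Te^{O(\ln^2T)}$. For the limit in probability, the upper bound follows from Markov's inequality. The lower bound holds because the number of excursions is geometric with success probability $O(3^{-b})$.

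In Theorem 2 we have $b=k$. Below depth $k$, the child that sets the next variable to one always beats its sibling. Only the best solution of each depth-$k$ node can therefore be reached, and these solutions have ranks $0,\ldots,2^k-1$.

In the $i$th move below depth $k$, the better child contains only ranks below $N2^{-i}$. The complement has at least $3N/4$ solutions, so it wins with probability at most $\frac432^{-i}$. Since $\prod_{i\ge1}(1-\frac432^{-i})>0$, we have $\pi(\mathbf y)=\Theta(3^{-k})$ for all $r(\mathbf y)<2^k$. Substitution in (10) gives $\mathbf E[\tau_{\rm NP}]=\Theta(\theta3^k+kN)$, as required. ■

### 4.3. *The effect of disorder*

Two weights in $\mathbf w^{(k)}$ are out of decreasing order exactly when the smaller one is among the $k$ smallest weights. Increasing $k$ therefore never removes an inversion. Table 1 evaluates Proposition 1 and the two theorems along this family.

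**Table 1.** Limit of the $T$th root of the expected number of iterations

| Weights | ESB&B-WBT | NP-WBT |
|---|---|---|
| $k=1$ | 2 | not treated |
| $k=\lceil T/4\rceil$ | 1.9428 | 2 |
| $k=\lceil T/2\rceil$ | 1.8873 | 2 |
| $k=\lceil3T/4\rceil$ | 1.8335 | 2.2795 |
| $k=T$, or any rough objective | 1.8335 | 3 |

The advantage of ESB&B grows with disorder along this family, as Xu and Nelson anticipated. For $\alpha<\log_32$, however, the growth rate of NP does not change, and the gap widens because ESB&B becomes faster. Disorder delays the moment at which a good but suboptimal solution is isolated, and the optimal cell continues to shrink during that delay. At $\alpha=1-\beta\approx0.7493$ this benefit stops growing.

## 5. Conclusions

We found the exact exponential growth rates of ESB&B-WBT and NP-WBT on all rough response surfaces and on a family of partly reversed weights. On rough surfaces, retaining the partition lowers the base of the expected iteration count from 3 to about 1.8335. The typical partition size has base about 1.1898, and the typical number of evaluations has base about 2.1096. Thus ESB&B-WBT remains exponentially cheaper than NP-WBT when every sample is charged, although both cost more than enumeration.

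These results concern noise-free evaluation with one fresh sample per cell. They do not cover the full ESB&B algorithm, whose bounds accumulate past observations and whose samples are allocated adaptively. Extending the analysis to that algorithm, and finding the exponent for an arbitrary order of the weights, are natural next questions.
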